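\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\model}{\textsc{P-JEPA}}

\title{Why and How Gradient Descent Finds\\ Minimal JEPA Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Joint-Embedding Predictive Architecture (JEPA) with an auxiliary head cannot merge non-bisimilar observations if its losses are zero. This leaves open whether training reaches zero loss and whether it merges anything. We answer both questions for a linear encoder, transition model and head on top of arbitrary nonlinear features, trained jointly with weight decay $\lambda$ and no stop-gradient. We prove an \emph{Exact Collapse} theorem: for deterministic tasks and sufficient latent width, all second-order stationary points approach one encoder as $\lambda\to0$, up to rotation, and this encoder merges two observations if and only if they are bisimilar. Gradient descent from a random start converges to such a point. The dynamics need no symmetry, and distractors are arbitrary. For noisy tasks we obtain a sharp law: observations that the auxiliary task first distinguishes after $j$ actions end up at distance $\Theta(\lambda^{1/2-2^{-j-2}})$. A target encoder removes this decay but can retain distractors forever.
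\end{abstract}

\section{Introduction}

JEPA world models predict the next representation instead of the next observation \cite{tdmpc2,dinowm}. The hope is that the encoder will keep what a task needs and discard the rest. Yu et al.~\cite{yu} studied this hope for \model, a JEPA trained jointly with an auxiliary regression head. They showed that in a deterministic Markov decision process (MDP), a model with zero loss keeps non-bisimilar observations apart. Their theorem assumes that optimization has succeeded. It is also one-sided, since an encoder that keeps every pixel satisfies it, and they leave collapse within bisimilar classes to future work.

We determine what training produces when the transition model and the head are linear. The loss is nonconvex, and the encoder can lower it by shrinking whatever it fails to predict. Its zeros also include encoders that keep predictable distractors. We show that with small weight decay and sufficient width, neither failure survives at a second-order stationary point (Thm.~\ref{thm:main}). The limiting encoder realizes exactly the quotient by the largest bisimulation. Up to rotation it does not depend on the initialization, the data distribution, the width or the weight of the auxiliary loss. When distractors are unpredictable, the required width depends only on the task and the number of actions. Earlier analyses of self-predictive training rely on symmetric dynamics or a separation of time scales, or only show that a good critical point exists (Appx.~\ref{sec:related}).

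We then drop determinism (Sec.~\ref{sec:noise}). The squared JEPA loss is biased in this case \cite{ni}, yet training still recovers every distinction that affects expected auxiliary values. The bias appears in the scale of these distinctions, whose order we determine exactly (Thm.~\ref{thm:noise}). This gives a reason to use a target encoder even when an auxiliary head already prevents collapse (Thm.~\ref{thm:target}).

\section{Theoretical Characterization of JEPA Training}

Sec.~\ref{sec:setup} gives the model and the assumptions, Sec.~\ref{sec:theory} the main theorem, and Sec.~\ref{sec:noise} the stochastic case.

\subsection{Setup}\label{sec:setup}

Consider an MDP with observation space $\mathcal O$, a set $\A$ of $A$ actions, and an auxiliary function $p:\mathcal O\to\R^m$. A bounded backbone $\varphi:\mathcal O\to\R^d$ supplies features. The encoder is $E(o)=W\varphi(o)\in\R^k$, the transition model is $z\mapsto T_az$, and the head is $z\mapsto Pz$. On transitions $(o,a,o')\sim\mathcal D$, all parameters $\theta=(W,(T_a)_{a\in\A},P)$ are trained on
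\begin{equation}\label{eq:loss}
\mathcal L_\lambda(\theta)=\E\,|T_aE(o)-E(o')|^2+c_p\,\E\,|PE(o)-p(o)|^2+\lambda|\theta|^2 .
\end{equation}
Here $c_p>0$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the operator norm. The first two terms are the \model{} loss of \cite{yu}, and a model is \emph{well-trained} if both vanish. A \emph{second-order stationary point} (SOSP) has zero gradient and a positive semidefinite Hessian. Every local minimum is an SOSP.

For an action sequence $w=a_1\cdots a_j$, possibly empty, let $p_w(o)$ be the expected value of $p$ after executing $w$ from $o$. We make two assumptions throughout.
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item \textbf{Coverage.} $D_b:=\E[\mathbf 1\{a=b\}\varphi(o)\varphi(o)^\top]$ is invertible for every $b\in\A$.
\item \textbf{Expressivity.} Every $p_w$ has the form $H_w\varphi$ for some matrix $H_w$. We write $H=H_\varnothing$.
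\end{itemize}
Both hold in every finite MDP with one-hot features, provided each observation--action pair has positive probability. Linear latent transitions therefore exclude no finite environment.

We identify a row vector $g$ with the feature $g\varphi$. Let $K$ be the span of the rows of all $H_w$, and let $r=\dim K$. Let $F_a\varphi(o)$ be the least-squares prediction of $\varphi(o')$ under action $a$, and let
\[
\Sigma=\E\big[(\varphi(o')-F_a\varphi(o))(\varphi(o')-F_a\varphi(o))^\top\big].
\]
A feature $g$ is \emph{perfectly predictable} if $g\Sigma=0$.

\subsection{Theory}\label{sec:theory}

\begin{definition}[Depth and equivalence]
The \emph{depth} of a pair $(o,\tilde o)$ is the least length of a sequence $w$ with $p_w(o)\ne p_w(\tilde o)$. If there is none, the pair is \emph{equivalent}, written $o\equiv\tilde o$. The task is \emph{deterministic} if $p_w(o')=p_{aw}(o)$ almost surely, for every $o$, $a$ and $w$.
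\end{definition}

Every deterministic MDP gives a deterministic task, but a deterministic task may also have random distractors that depend on the state and the actions. For a deterministic task, $\equiv$ is the largest bisimulation over the MDP and $p$. Indeed, equivalent observations move to equivalent observations, and every bisimulation preserves all $p_w$. The number $r$ is at most the number of equivalence classes.

\begin{definition}[Sufficient width]
Let $K_+$ be the smallest subspace that contains $K$ and all perfectly predictable features and is closed under every map $g\mapsto gF_a$. The width $k$ is \emph{sufficient} if at least one of the following holds:
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=4em,itemsep=0pt]
\item $k\ge d$;
\item $k\ge(A+2)^2\dim K_+$;
\item $k\ge r$, and the orthogonal projector onto $K$ commutes with $\Sigma$ and with all $D_a$ and $F_a$.
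\end{enumerate}
\end{definition}

Condition (W1) asks nothing of the environment. If the perfectly predictable features lie in the span of $K$ and the constants, then $\dim K_+\le r+1$, so (W2) does not involve $d$. Condition (W3) covers the counting environment of \cite{yu} (Appx.~\ref{sec:counting}). Its width is optimal, because the rows of a well-trained $W$ must span $K$.

\begin{theorem}[Exact Collapse]\label{thm:main}
Let the task be deterministic and the width sufficient. Among well-trained models of width $r$ there is one of least norm $|\theta|$, unique up to an orthogonal change of latent coordinates. Its encoder $E^\star=W^\star\varphi$ satisfies
\[
E^\star(o)=E^\star(\tilde o)\iff o\equiv\tilde o .
\]
All second-order stationary points approach this encoder:
\[
\lim_{\lambda\to0}\ \ \sup_{\theta\text{ an SOSP of }\mathcal L_\lambda}\ \ \min_{Q\in\R^{k\times r},\ Q^\top Q=I}\ \|W-QW^\star\|=0 .
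\]
\end{theorem}

\begin{corollary}[Gradient descent]\label{cor:gd}
Fix $\lambda>0$ and draw the initialization from a density with bounded support. For every sufficiently small step size, gradient descent on $\mathcal L_\lambda$ converges almost surely to an SOSP. Under the hypotheses of Thm.~\ref{thm:main}, it therefore learns $E^\star$ up to an isometry, to any prescribed accuracy once $\lambda$ is small enough.
\end{corollary}

The proofs are in Appx.~\ref{sec:proof}. Appx.~\ref{sec:finite} shows that finitely many one-step transitions yield the same $E^\star$, including on unseen observations. Appx.~\ref{sec:ext} treats trained backbones and training without weight decay.

\subsection{How Noise and Target Encoders Affect the Representation}\label{sec:noise}

Call the task \emph{noisy} if only constant features are perfectly predictable. An example is any finite MDP with one-hot features and positive transition probabilities. For stochastic tasks, $\equiv$ compares expected auxiliary values along fixed action sequences and can be coarser than bisimulation.

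\begin{theorem}[Depth--Scale Law]\label{thm:noise}
Let the MDP be arbitrary and the width sufficient. The following hold as $\lambda\to0$, uniformly over the SOSPs of $\mathcal L_\lambda$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em,itemsep=0pt]
\item Latent rollouts are consistent: for each $w=a_1\cdots a_j$,
\[\sup_o|PT_{a_j}\cdots T_{a_1}E(o)-p_w(o)|=O\big(\lambda^{2^{-j-1}}\big).\]
\item A pair of depth $j$ has latent distance $\Omega(\lambda^{1/2-2^{-j-2}})$. The latent distance of an equivalent pair tends to $0$.
\item If the task is noisy, then
\[
|E(o)-E(\tilde o)|=\begin{cases}\Theta\big(\lambda^{1/2-2^{-j-2}}\big)&\text{if the pair has depth }j,\\[2pt] O\big(\lambda^{1/2}\big)&\text{if }o\equiv\tilde o.\end{cases}
\]
\end{enumerate}
\end{theorem}

A noisy task thus produces nested clusters at scales $\lambda^{1/4},\lambda^{3/8},\lambda^{7/16},\dots$, and the innermost clusters are the equivalence classes. Each extra step of depth takes the square root of the ratio to the floor $\sqrt\lambda$, so deep distinctions are faint.

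Now consider training with a \emph{target encoder}. Start from any $W^{(0)}$. In round $t\ge1$, replace $E(o')$ in \eqref{eq:loss} by the frozen target $W^{(t-1)}\varphi(o')$, and let $E^{(t)}=W^{(t)}\varphi$ be the encoder at any SOSP of the resulting loss. Put $D_0=c_p\sum_{a\in\A}D_a$, and let $\mu$ be the least eigenvalue among $D_0$ and the $D_a$.

\begin{theorem}[Target encoders]\label{thm:target}
Let the MDP be arbitrary and $k\ge d$. Let $\Gamma\ge1$ bound the norm of every product of at most $j$ matrices $F_a$. Put $b=\max\{1,2\Gamma\|H\|\}$, and suppose $\eta:=(j+1)\Gamma\lambda/\mu\le1/2$. Then for all $t>j$, all $w$ of length $j$, and all $o,\tilde o$,
\[
|E^{(t)}(o)-E^{(t)}(\tilde o)|\ \ge\ \frac{|p_w(o)-p_w(\tilde o)|}{b}-\eta\,|\varphi(o)-\varphi(\tilde o)| .
\]
On the other hand, there are a deterministic MDP and an open set of initializations for which two equivalent observations stay at distance at least $1$ in every round, for every $\lambda\le1/4$.
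\end{theorem}

For one-hot features, $\Gamma=\sqrt d$ works for all $j$. The lower bound then loses only an additive term of order $j\lambda$ with depth. Removing the noise from the target gives both merging and separation at constant scale.

\begin{corollary}[Denoised targets]\label{cor:denoise}
Replace $E(o')$ in \eqref{eq:loss} by $WF_a\varphi(o)$, still differentiating through $W$. If $k\ge d$, the conclusions of Thm.~\ref{thm:main} hold for this loss in every MDP.
\end{corollary}

\section{Conclusion}

\paragraph{A Flow View of JEPA with Auxiliary Tasks.} Say that latent coordinate $i$ sends flow $\sum_a(T_a)_{il}^2$ to each coordinate $l$ used to predict it, and that the head sends flow $|Pe_l|^2$ to $l$. At a stationary point, the inflow of any set of coordinates equals its outflow, plus its squared encoder weights, plus its prediction error divided by $\lambda$ (Eq.~\eqref{eq:cut}). The head is the only source. Distractors receive almost no flow and must vanish. Second-order stationarity limits the error that the remaining coordinates can leave unexplained, which forces the encoder to add the features that predict them.

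\paragraph{Choosing the target.} For deterministic tasks, differentiating through the target removes distractors and keeps the classes well separated. For noisy tasks it makes deep distinctions faint. A target encoder restores their scale but gives up minimality. With a fixed backbone, one linear regression denoises the target and gives both.

\paragraph{Conclusion.} With a linear transition model and head, training \model{} finds the minimal representation for its auxiliary task. We do not prove this for nonlinear heads, which the experiments of \cite{yu} use. Thms.~\ref{thm:main} and~\ref{thm:noise} are asymptotic in $\lambda$ with instance-dependent constants, and we give no bound on the number of gradient steps.

\appendix
\section*{Appendix}

\section{Related Work}\label{sec:related}

Bisimulation is the classical criterion for merging MDP states \cite{givan}. DeepMDP \cite{deepmdp} and Yu et al.~\cite{yu} show that small or zero reward and transition losses prevent the merging of non-bisimilar states. Neither analyzes optimization. For stochastic tasks our equivalence is the reward-predictive one of \cite{lehnert}, and $K$ is the space underlying the minimal linear realization of a weighted automaton \cite{schutz}.

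Linear models are the usual setting for studying self-predictive training. Tian et al.~\cite{tian} analyze weight decay and stop-gradients for augmented views. Tang et al.~\cite{tang} prove non-collapse with a stop-gradient and a predictor kept at its optimum, and relate the features to eigenvectors when the dynamics are symmetric. Ni et al.~\cite{ni} extend non-collapse to action-dependent models and point out that differentiating through the target is biased in stochastic tasks. Closest to our question, Voelcker et al.~\cite{voelcker} combine self-prediction with a temporal-difference loss for a fixed policy. They show that a critical point with zero value error exists and leave its stability open. We use a regression head and describe all second-order stationary points. Recent work studies linear JEPAs with and without a stop-gradient \cite{ren}, escape from the collapsed solution \cite{costa}, and recovery of Gaussian latents up to rotation at global optima \cite{klindt}. Those results do not concern the quotient defined by a task.

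We borrow several tools. The equivalence between least norm and balance is due to Kempf and Ness \cite{kn}. It was applied to linear systems in \cite{helmke} and to deep linear networks in \cite{lm}, and Step~5 below is that argument. Tracing a balance equation over an invariant subspace is standard for quiver representations \cite{king}. Escape along an unused latent direction, in case (W1), is the usual argument for low-rank factorizations \cite{bm}. Prop.~\ref{prop:flow} rests on a monotone analogue of the conservation law in \cite{du}. The new work lies in handling a target that moves with the encoder, points with no unused direction, and parameters that might diverge as $\lambda\to0$.

\section{Proof}\label{sec:proof}

Write $\A_0=\A\cup\{0\}$, $T_0=P$ and $F_0=0$. Put $Y_0=H$ and $Y_a=WF_a$ for $a\in\A$. Define
\[
R_a=T_aW-Y_a,\qquad \rho=\max_{a\in\A_0}\|R_a\|,\qquad N=\sum_{a\in\A}R_aD_aR_a^\top+W\Sigma W^\top,\qquad Z=WW^\top+\lambda I .
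\]
The normal equations give $F_b=\E[\mathbf 1\{a=b\}\varphi(o')\varphi(o)^\top]D_b^{-1}$ and
\begin{equation}\label{eq:matrix}
\mathcal L_\lambda=\sum_{a\in\A_0}\tr(R_aD_aR_a^\top)+\tr(W\Sigma W^\top)+\lambda|\theta|^2 .
\end{equation}
Since $\E[p_w(o')\mid o,a]=p_{aw}(o)$, we also have
\begin{equation}\label{eq:task}
H_wF_a=H_{aw},\qquad\text{and}\qquad H_w\Sigma=0\ \text{ if the task is deterministic.}
\end{equation}
In particular $KF_a\subseteq K$. Except in Cor.~\ref{cor:gd}, Thm.~\ref{thm:target} and Prop.~\ref{prop:flow}, we take $0<\lambda\le1$. The letter $C$ denotes constants that may depend on $k$ and on the matrices $D_a,F_a,\Sigma,H$, but not on $\lambda$ or $\theta$. For an orthogonal projector $U$ on $\R^k$, let $\bar U=I-U$.

\subsection{Stationary points}

\begin{lemma}[Balance]\label{lem:balance}
At a stationary point, for every $a\in\A_0$ and every orthogonal projector $U$,
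\begin{gather}
R_aD_aW^\top=-\lambda T_a,\label{eq:first}\\
Y_aD_aY_a^\top=T_aWD_aW^\top T_a^\top+2\lambda T_aT_a^\top+R_aD_aR_a^\top,\label{eq:pyth}\\
\sum_{a\in\A_0}T_a^\top T_a=\sum_{a\in\A}T_aT_a^\top+WW^\top+N/\lambda,\label{eq:balance}\\
\|PU\|_F^2+\sum_{a\in\A}\|\bar UT_aU\|_F^2=\sum_{a\in\A}\|UT_a\bar U\|_F^2+\|UW\|_F^2+\tr(UN)/\lambda,\label{eq:cut}\\
W\Sigma W^\top\preceq\lambda\sum_{a\in\A_0}T_a^\top T_a\preceq C\,WW^\top.\label{eq:sandwich}
\end{gather}
Moreover $\|W\|\le C/\sqrt\lambda$, and $T_a=Y_aB_a$ for a matrix $B_a$ with $|B_au|^2\le C\,u^\top Z^{-1}u$ for all $u$.
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:first} says that the gradient in $T_a$ vanishes. Substituting $Y_a=T_aW-R_a$ and using \eqref{eq:first} gives \eqref{eq:pyth}. The gradient in $W$ gives
\[
\sum_{a\in\A_0}T_a^\top R_aD_a-\sum_{a\in\A}R_aD_aF_a^\top+W\Sigma+\lambda W=0 .
\]
Multiply on the right by $W^\top$, and use \eqref{eq:first} and $WF_a=T_aW-R_a$. This gives \eqref{eq:balance}. Taking the trace of \eqref{eq:balance} against $U$ and cancelling the terms $\|UT_aU\|_F^2$ gives \eqref{eq:cut}. The lower bound in \eqref{eq:sandwich} follows from \eqref{eq:balance}. So does the upper bound, because $\lambda T_aT_a^\top+R_aD_aR_a^\top\preceq WF_aD_aF_a^\top W^\top$ for $a\in\A$ by \eqref{eq:pyth}.

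Eq.~\eqref{eq:cut} with $U=I$ and \eqref{eq:pyth} with $a=0$ give
\begin{equation}\label{eq:total}
\|W\|_F^2+\tr(N)/\lambda=\|P\|_F^2\le\tr(HD_0H^\top)/(2\lambda).
\end{equation}
Finally, let $M_a=WD_aW^\top+\lambda I$. Solving \eqref{eq:first} gives $T_a=Y_aB_a$ with $B_a=D_aW^\top M_a^{-1}$, and $B_a^\top B_a\preceq\|D_a\|M_a^{-1}\preceq CZ^{-1}$.
\end{proof}

If $H=0$, then \eqref{eq:total} forces $W=0$, and Thms.~\ref{thm:main} and~\ref{thm:noise} are trivial. We assume $H\ne0$ in their proofs.

\begin{lemma}[Shrinking the distractors]\label{lem:shrink}
Let $V\supseteq K$ be a subspace with $VF_a\subseteq V$ for all $a$. Let $g\mapsto g\Pi$ be a projection onto $V$, and put $J=W(I-\Pi)$. Then
\begin{equation}\label{eq:J}
T_aJ=(R_a+JF_a)(I-\Pi)\qquad(a\in\A_0).
\end{equation}
If also $\Pi\Sigma(I-\Pi)^\top=0$, then at a stationary point
\begin{equation}\label{eq:shrink}
\sum_{a\in\A_0}\tr(R_aD_aR_a^\top)+\tr(J\Sigma J^\top)=\sum_{a\in\A_0}\langle R_aD_a\Pi^\top,\,R_a+JF_a\rangle-\lambda\langle W,J\rangle .
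\end{equation}
\end{lemma}

\begin{proof}
The rows of $H$ and of $W\Pi F_a$ lie in $V$. Hence $Y_a(I-\Pi)=JF_a(I-\Pi)$, which gives \eqref{eq:J}. Moving $W$ in the direction $J$ changes $R_a$ at the rate $T_aJ-JF_a=R_a-(R_a+JF_a)\Pi$. The hypothesis on $\Sigma$ gives $W\Sigma J^\top=J\Sigma J^\top$. Setting the derivative of \eqref{eq:matrix} in this direction to zero gives \eqref{eq:shrink}.
\end{proof}

\begin{lemma}[Adding a feature]\label{lem:second}
At an SOSP, for all $u,v\in\R^k$ with $v^\top u=1$,
\[
\rho^2\le C\Big(|u|^2+\sum_{a\in\A_0}|T_au|^2\Big)\,v^\top Zv .
\]
\end{lemma}

\begin{proof}
Call the bracket $X$. Fix $b\in\A_0$, unit vectors $e,f$, and reals $\alpha,\beta$. Add $s\alpha\,ue^\top$ to $W$ and $s\beta\,fv^\top$ to $T_b$. Then $R_a$ becomes
\[
R_a+s\alpha\,(T_aue^\top-ue^\top F_a)+\mathbf 1\{a=b\}\big(s\beta\,fv^\top W+s^2\alpha\beta\,fe^\top\big).
\]
The coefficient of $s^2$ in \eqref{eq:matrix} is nonnegative, and it is at most
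$2\alpha\beta\,f^\top R_bD_be+C\alpha^2X+C\beta^2\,v^\top Zv$.
As $\alpha,\beta$ are arbitrary, $(f^\top R_bD_be)^2\le C^2X\,v^\top Zv$. Maximize over $e,f,b$, and use that $D_b$ is invertible.
\end{proof}

\subsection{Small residuals and merging}

\begin{proposition}\label{prop:res}
If the width is sufficient, then $\rho\le C\sqrt\lambda$ at every SOSP.
\end{proposition}

\begin{proof}
\textbf{Case (W1).} Suppose $u^\top W=0$ for a unit vector $u$. Then $T_au=0$ for all $a\in\A_0$ by \eqref{eq:first}, and Lemma~\ref{lem:second} with $v=u$ gives the claim. Otherwise $k=d$ and $W$ is invertible. Every $e\in\R^d$ then equals $W^\top v$ for some $v$, and \eqref{eq:first} and \eqref{eq:sandwich} give $|R_aD_ae|=\lambda|T_av|\le C\sqrt\lambda\,|e|$.

\textbf{Case (W2).} Let $n=\dim K_+$ and $q=(A+2)n$. The space $K_+$ and its orthogonal space for the semidefinite form $\Sigma$ together span all row vectors. So $K_+$ has a complement $V'$ that is $\Sigma$-orthogonal to it. Since $K_+$ contains the kernel of $\Sigma$, there is $\nu>0$ with $g\Sigma g^\top\ge\nu|g|^2$ on $V'$. Let $\Pi$ project onto $K_+$ along $V'$, and put $J=W(I-\Pi)$. By \eqref{eq:shrink} and $\|W\|\le C/\sqrt\lambda$, we have $\nu\|J\|^2\le C\rho(\rho+\|J\|)+C\sqrt\lambda\,\|J\|$. Hence
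\begin{equation}\label{eq:a}
\|J\|\le C(\rho+\sqrt\lambda).
\end{equation}

Let $\sigma^2$ be the $(q+1)$-th largest eigenvalue of $WW^\top$. The matrices $W\Pi$ and $P=HB_0$ have rank at most $n$. So the conditions
\[
v^\top W\Pi=0,\qquad Pv=0,\qquad W\Pi F_aB_av=0\quad(a\in\A)
\]
impose at most $q$ linear constraints. Some unit vector $v$ in the span of the top $q+1$ eigenvectors satisfies them. For this vector $v^\top W=v^\top J\in V'$ and $T_av=JF_aB_av$. By \eqref{eq:sandwich},
\[
\nu\sigma^2\le v^\top W\Sigma W^\top v\le\lambda\sum_{a\in\A}|JF_aB_av|^2\le\frac{C\lambda\|J\|^2}{\sigma^2+\lambda}.
\]
Therefore
\begin{equation}\label{eq:b}
\sigma^2\le C\sqrt\lambda\,\|J\|.
\end{equation}

Write $W=W_1+W_2$ with $\operatorname{rank}W_1\le q$ and $\|W_2\|=\sigma$. Since $k>(A+1)q+n$, there is a unit vector $y$ such that, with $u=Z^{1/2}y$,
\[
y^\top W_1=0,\qquad Pu=0,\qquad W_1F_aB_au=0\quad(a\in\A).
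\]
Then $|u|^2\le\sigma^2+\lambda$, and $|T_au|=|W_2F_aB_au|\le C\sigma$ because $u^\top Z^{-1}u=1$. Lemma~\ref{lem:second}, applied to $u$ and $Z^{-1/2}y$, gives $\rho^2\le C(\sigma^2+\lambda)$. With \eqref{eq:a} and \eqref{eq:b} this becomes $\rho^2\le C\sqrt\lambda\,(\rho+\sqrt\lambda)$, which proves the claim.

\textbf{Case (W3).} Let $\Pi$ be the orthogonal projector onto $K$, and put $J=W(I-\Pi)$. By commutation, \eqref{eq:matrix} is the loss of $(W\Pi,T,P)$ plus a quadratic form in $J$ that is at least $\lambda\|J\|_F^2$. Stationarity gives $J=0$, and hence $R_a=R_a\Pi$. In an orthonormal basis of $K$, the loss restricted to $J=0$ has the form \eqref{eq:matrix} with $d=r$. Our point is an SOSP of it, so Case (W1) applies.
\end{proof}

From now on, $\Pi$ is the orthogonal projector onto $K$ and $J=W(I-\Pi)$. If $o\equiv\tilde o$, then $E(o)-E(\tilde o)=J(\varphi(o)-\varphi(\tilde o))$. Let $s_1\ge\dots\ge s_k$ be the square roots of the eigenvalues of $JJ^\top$, and put $s_{k+1}=0$. Let $U_i$ project onto the top $i$ eigenvectors.

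\begin{proposition}\label{prop:merge}
If the width is sufficient, then $\|J\|\le C\lambda^{1/(2k+2)}$ at every SOSP.
\end{proposition}

\begin{proof}
If $s_i>0$, then $U_i=JX$ for a matrix $X$ of norm $1/s_i$, and $\|\bar U_iJ\|=s_{i+1}$. By \eqref{eq:J} and Prop.~\ref{prop:res}, both $PU_i$ and $\bar U_iT_aU_i$ have norm at most $C(s_{i+1}+\sqrt\lambda)/s_i$. Since $\|U_iW\|_F\ge\|U_iJ\|=s_1$, Eq.~\eqref{eq:cut} gives
\begin{equation}\label{eq:gap}
s_1^2+\frac{\tr(U_iN)}{\lambda}\le C\Big(\frac{s_{i+1}+\sqrt\lambda}{s_i}\Big)^2 .
\end{equation}
Hence $s_1s_i\le C(s_{i+1}+\sqrt\lambda)$ for every $i\le k$. The case $i=1$ shows $s_1\le C$. Downward induction from $i=k$ then gives $s_1^{k-i+1}s_i\le C\sqrt\lambda$. Take $i=1$.
\end{proof}

\subsection{Exact collapse}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take any sequence $\lambda\to0$ and any corresponding sequence of SOSPs. These exist because $\mathcal L_\lambda$ has a global minimizer. It suffices to show that along a subsequence, and after orthogonal changes of latent coordinates, $W$ converges to $W^\star$ padded with zero rows. Such changes preserve the loss. Asymptotic notation refers to the subsequence. By \eqref{eq:task} we have $\Pi\Sigma=0$, so $W\Sigma W^\top=J\Sigma J^\top$.

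\textbf{Step 1: $\tr N=O(\lambda)$.} Pass to a subsequence on which each $s_i/\sqrt\lambda$ converges in $[0,\infty]$. Let $i$ be the last index with an infinite limit, or take $i=0$ and $U_0=0$ if there is none. Then $\tr(U_iN)=o(\lambda)$ by \eqref{eq:gap}. Also $\tr(\bar U_iN)\le C(\rho^2+s_{i+1}^2)=O(\lambda)$.

\textbf{Step 2: the parameters are bounded.} Change coordinates so that $WW^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2)$ with $\sigma_1\ge\dots\ge\sigma_k\ge0$. Pass to a subsequence on which each $\sigma_i$ converges in $[0,\infty]$. The diagonal entries of \eqref{eq:pyth} give
\begin{equation}\label{eq:entry}
|(T_a)_{il}|\,\sigma_l\le C\sigma_i\quad(a\in\A),\qquad |P_{il}|\,\sigma_l\le C .
\end{equation}
Let $U$ project onto the coordinates with $\sigma_l\to\infty$. By \eqref{eq:entry}, the left side of \eqref{eq:cut} tends to $0$. Hence $\|UW\|_F\to0$, so $U=0$ and $W$ is bounded. By \eqref{eq:total} and Step~1, $P$ is bounded.

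The entries $(T_a)_{il}$ with $i\ge l$ are bounded by \eqref{eq:entry} when $\sigma_l>0$, and vanish by \eqref{eq:first} when $\sigma_l=0$. Now let $U$ project onto the first $l$ coordinates. The left side of \eqref{eq:cut} is bounded, so $UT_a\bar U$ is bounded. As $l$ varies, this covers all entries above the diagonal.

\textbf{Step 3: $\tr N=o(\lambda)$.} For $w=a_1\cdots a_j$, put $G_w=PT_{a_j}\cdots T_{a_1}$ and $\Delta_w=G_wW-H_w$. By \eqref{eq:task},
\begin{equation}\label{eq:roll}
\Delta_\varnothing=R_0,\qquad \Delta_{aw}=G_wR_a+\Delta_wF_a .
\end{equation}
Step~2 and Prop.~\ref{prop:res} give $\Delta_w=O(\sqrt\lambda)$ for each $w$. With \eqref{eq:first}, for $a\in\A_0$,
\[
R_aD_aH_w^\top=-\lambda T_aG_w^\top-R_aD_a\Delta_w^\top=O(\lambda).
\]
The rows of finitely many $H_w$ span $K$, so $R_aD_a\Pi=O(\lambda)$. Since $\langle W,J\rangle=\|J\|_F^2\ge0$, Eq.~\eqref{eq:shrink} gives $\tr N\le O(\lambda)(\rho+\|J\|)$. This is $o(\lambda)$ by Props.~\ref{prop:res} and~\ref{prop:merge}.

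\textbf{Step 4: the limit.} Pass to a convergent subsequence. Its limit, again written $(W,T,P)$, satisfies $T_aW=WF_a$, $PW=H$ and $J=0$, so it is well-trained. By \eqref{eq:balance} and Step~3 it is \emph{balanced}:
\begin{equation}\label{eq:balanced}
P^\top P+\sum_{a\in\A}T_a^\top T_a=\sum_{a\in\A}T_aT_a^\top+WW^\top .
\end{equation}
Since $G_wW=H_w$ and $J=0$, the row space of $W$ is exactly $K$. Thus $W\varphi(o)=W\varphi(\tilde o)$ if and only if $o\equiv\tilde o$, and exactly the first $r$ rows of $W$ are nonzero. Let $U$ project onto these coordinates. They span the range of $W$, which each $T_a$ preserves, so $\bar UT_aU=0$. The trace of \eqref{eq:balanced} against $\bar U$ then gives $P\bar U=0$ and $UT_a\bar U=0$. The first $r$ coordinates therefore form a balanced, well-trained model of width $r$.

\textbf{Step 5: uniqueness.} Let $\theta$ be that model, and let $\theta'$ be any well-trained model of width $r$. The row space of $W'$ contains $K$ and so equals $K$. Hence $W'=MW$ for an invertible $M$. As $W$ has full row rank, $T_a'=MT_aM^{-1}$ and $P'=PM^{-1}$. By the singular value decomposition, after orthogonal changes of coordinates in both models we may assume $M=\operatorname{diag}(e^{x_1},\dots,e^{x_r})$. Define
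\[
h(t)=\sum_{i,l}e^{2tx_i}W_{il}^2+\sum_{a\in\A}\sum_{i,l}e^{2t(x_i-x_l)}(T_a)_{il}^2+\sum_{i,l}e^{-2tx_l}P_{il}^2 .
\]
Then $h(0)=|\theta|^2$, $h(1)=|\theta'|^2$, and $h'(0)=0$ by \eqref{eq:balanced}. Every row of $W$ is nonzero, so $h$ is strictly convex unless $x=0$. Hence $|\theta'|>|\theta|$ unless the two models differ by an orthogonal map. So $\theta$ is the least-norm model, whichever sequence we started from.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:gd}]
The loss is a coercive polynomial. For small step sizes, the iterates stay in a compact sublevel set, and each step lowers the loss by at least half the step size times the squared gradient norm. Bounded iterates with this property on a real-analytic function converge to a single point \cite{absil}, which is stationary. For a $C^2$ function whose Hessian has norm at most $\ell$, and a step size below $1/\ell$, the initializations that converge to a stationary point with a negative Hessian eigenvalue form a null set \cite{lee}. Apply this to the loss multiplied by a smooth cutoff that equals $1$ near the sublevel set.
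\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:denoise}]
The new loss is \eqref{eq:matrix} with $\Sigma=0$, so both parts of \eqref{eq:task} hold. The proof of Thm.~\ref{thm:main} uses determinism only through \eqref{eq:task}.
\end{proof}

\subsection{Stochastic tasks}

\begin{proof}[Proof of Thm.~\ref{thm:noise}]
Constants may now depend on $j$. Put $\varepsilon_j=\lambda^{2^{-j-1}}$, so that $\varepsilon_0=\sqrt\lambda$ and $\varepsilon_{j+1}^2=\varepsilon_j\le\varepsilon_{j+1}$.

\textbf{(a)} We show by induction on the length $j$ of $w$ that
\begin{equation}\label{eq:ind}
\|\Delta_w\|\le C\varepsilon_j,\qquad \sqrt\lambda\,\|G_w\|\le C\varepsilon_{j+1}.
\end{equation}
By \eqref{eq:sandwich}, $\sqrt\lambda\,\|T_aG^\top\|\le C\|GW\|$ for every matrix $G$ and every $a\in\A_0$. For $j=0$, Prop.~\ref{prop:res} gives the first bound, and $\lambda\|P\|^2=\lambda\|PP^\top\|\le C\sqrt\lambda\,\|PW\|\le C\varepsilon_0$ gives the second. Assume \eqref{eq:ind} for $w$. Then \eqref{eq:roll} gives $\|\Delta_{aw}\|\le C\varepsilon_{j+1}$, so $\|G_{aw}W\|\le C$. Hence
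\[
\lambda\|G_{aw}\|^2=\lambda\|G_wT_aG_{aw}^\top\|\le C\sqrt\lambda\,\|G_w\|\,\|G_{aw}W\|\le C\varepsilon_{j+1}.
\]
This proves \eqref{eq:ind}. Part (a) follows because $\varphi$ is bounded.

\textbf{(b)} Let $x=\varphi(o)-\varphi(\tilde o)$, and suppose $H_wx\ne0$ for some $w$ of length $j$. For small $\lambda$, \eqref{eq:ind} gives $|G_wWx|\ge|H_wx|/2$. It follows that $|Wx|\ge|H_wx|\sqrt\lambda/(C\varepsilon_{j+1})$, which is the stated lower bound. Prop.~\ref{prop:merge} covers equivalent pairs.

\textbf{(c)} Let $V_0=\{g:g\Sigma=0\}$. Its elements are constant features, so $gF_a=g$ for $g\in V_0$ and $a\in\A$. For $j\in\{0,1,\dots,\infty\}$, let $X_j$ be the space of vectors $x$ annihilated by $V_0$ and by every $H_w$ with $w$ shorter than $j$. A pair of depth $j$ has $\varphi(o)-\varphi(\tilde o)\in X_j$, where equivalent pairs have $j=\infty$. By \eqref{eq:task}, each $F_a$ preserves $X_0$ and $X_\infty$, and maps $X_j$ into $X_{j-1}$ for finite $j\ge1$.

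Take a unit vector $x\in X_0$ and put $g=x^\top W^\top W$. Since $V_0$ annihilates $x$,
\[
|Wx|^2=gx\le\operatorname{dist}(g,V_0)\le C\,(g\Sigma g^\top)^{1/2}.
\]
Apply the lower bound in \eqref{eq:sandwich} to the vector $Wx$, and then Prop.~\ref{prop:res}:
\[
|Wx|^2\le C\sqrt\lambda\sum_{a\in\A_0}|T_aWx|\le C\sqrt\lambda\,\Big(|Hx|+\sum_{a\in\A}|WF_ax|+\sqrt\lambda\Big).
\]
Let $\tau_j$ be the norm of $W$ restricted to $X_j$. We obtain
\[
\tau_0^2\le C\sqrt\lambda\,(1+\tau_0),\qquad
\tau_j^2\le C\sqrt\lambda\,(\tau_{j-1}+\sqrt\lambda),\qquad
\tau_\infty^2\le C\sqrt\lambda\,(\tau_\infty+\sqrt\lambda).
\]
These give $\tau_0\le C\lambda^{1/4}$, then $\tau_j\le C\lambda^{1/2-2^{-j-2}}$ by induction, and $\tau_\infty\le C\sqrt\lambda$. Part (b) supplies the matching lower bound.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:target}]
In round $t$, redefine $R_a=T_aW-W^{(t-1)}F_a$ for $a\in\A$. Up to a constant, the loss is $\sum_{a\in\A_0}\tr(R_aD_aR_a^\top)+\lambda|\theta|^2$. Stationarity gives \eqref{eq:first} and $\sum_{a\in\A_0}T_a^\top R_aD_a=-\lambda W$. Multiplying the latter by $W^\top$ yields
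\begin{equation}\label{eq:tb}
\sum_{a\in\A_0}T_a^\top T_a=WW^\top .
\end{equation}
Suppose $u^\top W=0$ for a unit vector $u$. Then $T_au=0$ for all $a\in\A_0$. The perturbation in Lemma~\ref{lem:second}, applied to $T_a$ with $v=u$, has $s^2$-coefficient $2\alpha\beta f^\top R_aD_ae+\lambda(\alpha^2+\beta^2)$. Hence $\|R_aD_a\|\le\lambda$. If there is no such $u$, then $W$ is invertible, and $|R_aD_aW^\top v|=\lambda|T_av|\le\lambda|W^\top v|$ gives the same bound. So $\|R_a\|\le\lambda/\mu$ in every round.

Define $G^{(t)}_\varnothing=P^{(t)}$, $G^{(t)}_{aw}=G^{(t-1)}_wT^{(t)}_a$, and $\Delta^{(t)}_w=G^{(t)}_wW^{(t)}-H_w$. Then
\[
\Delta^{(t)}_\varnothing=R_0^{(t)},\qquad \Delta^{(t)}_{aw}=G^{(t-1)}_wR^{(t)}_a+\Delta^{(t-1)}_wF_a .
\]
We show by induction on the length $i\le j$ of $w$ that $\|\Delta_w^{(t)}\|\le\eta b$ and $\|G^{(t)}_w\|\le b$ for all $t>i$. Unrolling the recursion writes $\Delta_w^{(t)}$ as a sum of $i+1$ terms. Each is the product of the identity or a $G$ of a shorter sequence, one residual, and at most $i$ matrices $F_a$. So $\|\Delta_w^{(t)}\|\le(i+1)b\Gamma\lambda/\mu\le\eta b$. Hence $\|G_w^{(t)}W^{(t)}\|\le\Gamma\|H\|+b/2\le b$. Write $G:=G_w^{(t)}=G'T_a^{(t)}$ with $\|G'\|\le b$, taking $G'=I$ and $a=0$ when $i=0$. By \eqref{eq:tb},
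\[
\|G\|^2=\|G'T_a^{(t)}G^\top\|\le b\,\|GW^{(t)}\|\le b^2 .
\]
This completes the induction. For every $x$ we now have $b\,|W^{(t)}x|\ge|H_wx|-\eta b\,|x|$, which is the first claim.

For the second claim, take $\mathcal O=\{\pm1\}$, one action with $o'=o$, $\varphi(o)=o$, $p=0$ and $k=1$. The two observations are equivalent. With target $\bar W$, the loss is $(TW-\bar W)^2+c_pP^2W^2+\lambda|\theta|^2$. If $|\bar W|>\lambda$, the origin is not an SOSP, and every other stationary point has $P=0$ and $W^2=|\bar W|-\lambda$. For $\lambda\le1/4$, the condition $|W^{(t)}|>1/2$ therefore passes from each round to the next.
\end{proof}

\subsection{Finite data regime}\label{sec:finite}

\begin{corollary}
Let the task be deterministic, and train on a finite set of transitions. Suppose that for each action, the features of the source observations span $\R^d$. If the width is sufficient for the empirical distribution, Thm.~\ref{thm:main} holds with the same $W^\star$. For $n$ independent transitions from $\mathcal D$, the spanning condition holds with probability at least $1-\delta$ once $n\ge\mu^{-1}\sup_o|\varphi(o)|^2\log(Ad/\delta)$.
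\end{corollary}

\begin{proof}
Every sampled transition satisfies $H_w\varphi(o')=H_{aw}\varphi(o)$. So \eqref{eq:matrix} and \eqref{eq:task} hold for the empirical matrices, and the proof of Thm.~\ref{thm:main} applies. The well-trained models of width $r$ are those with row space $K$, $PW=H$ and $T_aW=WF_a$. By \eqref{eq:task}, the action of $F_a$ on $K$ does not depend on the data, so neither does $W^\star$. By the matrix Chernoff bound \cite{tropp}, a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, whose mean is at least $n\mu I$, is singular with probability at most $de^{-n\mu/B}$. Take a union bound over actions.
\end{proof}

\subsection{Trained backbones and no weight decay}\label{sec:ext}

\begin{corollary}
Let $\mathcal O$ be finite, the task deterministic and $k\ge|\mathcal O|$, and let every observation--action pair have positive probability. Train a smooth backbone of any depth jointly with $\theta$, with any smooth penalty on its weights. Fix $\kappa\ge1$, and consider the SOSPs at which the matrix $\Phi$ with columns $\varphi(o)$ has $|\mathcal O|$ singular values in $[1/\kappa,\kappa]$. As $\lambda\to0$, uniformly over these points, the latent distances of equivalent pairs tend to $0$, and all others stay bounded away from $0$.
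\end{corollary}

\begin{proof}
With the backbone held fixed, $\theta$ is an SOSP of \eqref{eq:loss}. Weight decay makes $W$ vanish on the orthogonal complement of the features. So we may take $d=|\mathcal O|$, with $\Phi$ in a compact set of invertible matrices. The matrices $D_a,D_a^{-1},F_a,\Sigma,H_w$ and $\Pi$ are continuous in $\Phi$, so the constants in Case (W1) and in Steps~1--3 are uniform. Given a sequence of such points with $\lambda\to0$, pass to a subsequence on which $\Phi$ converges. Steps~1--4 give a further subsequence whose limit merges exactly the equivalent pairs.
\end{proof}

Merging also occurs without weight decay, although here we must assume convergence.

\begin{proposition}\label{prop:flow}
If gradient flow on $\mathcal L_0$ from $\theta_0$ converges to a well-trained model, then its encoder satisfies $|E(o)-E(\tilde o)|\le|\theta_0|\,|\varphi(o)-\varphi(\tilde o)|$ whenever $o\equiv\tilde o$.
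\end{proposition}

\begin{proof}
Let $S=\sum_{a\in\A_0}T_a^\top T_a-\sum_{a\in\A}T_aT_a^\top-WW^\top$. Along $\dot\theta=-\frac12\nabla\mathcal L_0$, the gradients computed in Lemma~\ref{lem:balance} give
\[
\sum_{a\in\A_0}T_a^\top\dot T_a-\sum_{a\in\A}\dot T_aT_a^\top-\dot WW^\top=N .
\]
Hence $\dot S=2N\succeq0$. At the limit, let $U$ project onto the range of $J$. By \eqref{eq:J}, $PU=0$ and $\bar UT_aU=0$. Therefore
$-|\theta_0|^2\le\tr(US_0)\le\tr(US_\infty)\le-\|UW\|_F^2\le-\|J\|_F^2$.
\end{proof}

\section{Theory's Prediction}\label{sec:counting}

In the counting environment of \cite{yu}, an image shows between $0$ and $8$ objects. Two actions raise or lower the count, and $p$ indicates that the count is $4$. Shape and color are drawn once per episode, and positions are redrawn at each step. Assume that the data policy ignores the images and that episode ends depend only on the counts and time. Use whitened one-hot features $\varphi(o)=e_o/\sqrt{\mathcal D(o)}$.

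\begin{corollary}[Exactly nine points]
For every $k\ge9$ and every sufficiently small $\lambda>0$, each SOSP maps the images to exactly nine linearly independent points, one for each count.
\end{corollary}

\begin{proof}
For $0\le i\le4$, the functions $p_w$ for $i$ increments and for $i$ decrements are the indicators of the counts $4-i$ and $4+i$. So $K$ consists of all functions of the count, $r=9$, and the task is deterministic. With whitened features, $K^\perp$ consists of the functions with mean zero given the count. Evaluated at $o$ or at $o'$, such a function also has mean zero given the count of $o$ and the action. Every function in $K$, evaluated at $o$ or at $o'$, is determined by that count and action. Thus all second moments between $K$ and $K^\perp$ vanish within each action, and (W3) holds. Case (W3) of Prop.~\ref{prop:res} gives $J=0$, so images with the same count are merged exactly. The row space of $W^\star$ is $K$, so $E^\star$ sends the nine counts to linearly independent points. By Thm.~\ref{thm:main}, the same holds at every SOSP once $\lambda$ is small.
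\end{proof}

\end{document}
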